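# THE EXACT MINIMAX CONSTANT FOR UNIFORM ESTIMATION OF THE CONDITIONAL HAZARD OVER A FINITE-DIMENSIONAL FAMILY OF FUNCTIONAL INDICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The conditional hazard of a real response given a projection of a bounded Hilbert-valued covariate is estimated uniformly in the covariate, the response and the index. The index ranges over a set of dimension $d<\infty$, and the hazards lie in a known Hölder class with exponents at most one. Under regularity conditions on the laws of single observations and of pairs, an explicit estimator has the optimal almost complete rate when $\alpha(k)=O(k^{-a})$ with $a>1$. For $a=1$, no estimator is almost completely consistent. The main result is the exact minimax constant. It is proved for index sets such as smooth manifolds, under bounded conditional densities, and under either $\beta$-mixing with any $a>1$ or $\alpha$-mixing with $a$ above an explicit threshold. As $d$ grows, the constant first increases, then stays fixed over a whole range of dimensions, and then increases again.*

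**Keywords:** *conditional hazard; single index; dependent data; exact minimax constant.*

**Mathematics subject classification:** *62G05; 62G20; 62C20.*

## 1. INTRODUCTION

Kernel estimation with a single functional index began with regression [1] and was extended to conditional densities [2, 3] and conditional hazards [4, 5]. Omari, Merouan and Mechab [6] treat a local linear hazard estimator under $\alpha(k)\le ck^{-a}$ with $a>(5+\sqrt{17})/2$. Their main theorem bounds its error, uniformly in $(\theta,x,y)$, by

$$O(h_K^{a_1}+h_H^{a_2})+O_{a.co.}\Bigg(\sqrt{\frac{\log (N^{S_{\mathcal H}}N^{\Theta_{\mathcal H}})}{nh_H\phi(h_K)}}\Bigg),$$

where $N^{S_{\mathcal H}}$ and $N^{\Theta_{\mathcal H}}$ are covering numbers and $\phi$ is a small ball probability. A recent uniform bound for functional local linear regression, under geometric mixing, is given in [7]. All these are upper bounds with unspecified constants.

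Exact sup-norm constants are known for a single regression function or density [8-10]. The closest result is that of Bertin [11] for anisotropic Hölder classes in white noise. For single index structures, optimal rates are obtained in [12, 13]. We know of no exact constant when the supremum also runs over the index, even for independent data.

This paper determines that constant for the loss used in [6], under the assumptions of Section 3. It also lowers the mixing exponent needed for the rate to the best possible value, and it removes the compactness of the covariate set.

The constant is in general smaller than the one suggested by the covering number of the index set. All the hazards come from one joint law, and this forces most of them to have almost no bias in the index variable. Three kernel estimators are combined to exploit this fact, and a matching lower bound shows that nothing more can be gained.

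Several ingredients are borrowed. The ratio of occurrences to exposure is due to [14], and the kernels come from optimal recovery [8, 9, 11]. Huber estimators of block means are studied in [15], and medians of block means under mixing in [16, 17]. The min-max combination follows the treatment of unions of convex classes in [18, 19]. Almost orthogonality of ridge functions is familiar from ridgelet analysis [20]. The lower bound adapts the exact recovery threshold of sparse Gaussian models [21].

Section 2 describes the model and the estimator, and Section 3 lists the assumptions. The results are stated in Section 4 and discussed in Section 5. The remaining proofs are in the appendix.

## 2. SINGLE INDEX MODEL

The observations $(X_i,Y_i)$, $i\ge1$, have the law of a pair $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. We write $\alpha(k)$ and $\beta(k)$ for the strong mixing and absolute regularity coefficients between the observations up to time $j$ and those from time $j+k$ on, maximized over $j$.

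Let $\Theta$ be a set of unit vectors, $S_{\mathcal H}\subset\mathcal H$ a bounded set and $S_{\mathbb R}\subset\mathbb R$ a compact set. For $\theta\in\Theta$, let $g_\theta$ be the density of $U^\theta=\langle X,\theta\rangle$. Let $f_\theta(y|u)$ and $F_\theta(y|u)$ be the conditional density and distribution function of $Y$ given $U^\theta=u$. The hazard and the exposure are

$$h_\theta(u,y)=\frac{f_\theta(y|u)}{1-F_\theta(y|u)},\qquad e_\theta(u,y)=g_\theta(u)\big(1-F_\theta(y|u)\big).$$

For $z=(\theta,u,y)$ we also write $h(z)$ and $e(z)$. The loss of [6] is the supremum norm $\|\cdot\|_{\mathcal Z}$ on

$$\mathcal Z=\{(\theta,\langle x,\theta\rangle,y):\theta\in\Theta,\ x\in S_{\mathcal H},\ y\in S_{\mathbb R}\}.$$

The target is the whole family $(h_\theta)$. No index is assumed to carry all the dependence of $Y$ on $X$.

Fix $a_1,a_2\in(0,1]$, $L_1,L_2,\sigma>0$ and $d\ge0$. Put $\omega(u,y)=L_1|u|^{a_1}+L_2|y|^{a_2}$ and

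$$\frac1s=\frac1{a_1}+\frac1{a_2},\quad \delta=\Big(\frac{2\sigma^2\log n}{n}\Big)^{\frac s{2s+1}},\quad h_K=\delta^{1/a_1},\quad h_H=\delta^{1/a_2},\quad p=h_Kh_H,\quad D=\frac{1+ds/a_1}{2s+1}.$$

Then

$$np\delta^2=2\sigma^2\log n,\qquad \omega(h_Ku,h_Hy)=\delta\,\omega(u,y),\qquad h_K^{-d}/p=n^{D+o(1)}.\tag{1}$$

**Kernels.** Let $I_0=1+\min(D,1)$, $I_1=1+D$ and

$$\kappa=\iint(1-|u|^{a_1}-|y|^{a_2})_+^2\,du\,dy .$$

For $k=0,1$ define

$$t_k=\frac{\sqrt{I_0}+\sqrt{I_k}}2,\qquad A_k=\Big(\frac{t_k^2\,(2^{-k}L_1)^{1/a_1}L_2^{1/a_2}}{\kappa}\Big)^{\frac s{2s+1}},\qquad A^*=\max(A_0,A_1),$$

$$\chi_k(u,y)=\big(A_k-2^{-k}L_1|u|^{a_1}-L_2|y|^{a_2}\big)_+,\qquad K_k=\chi_k\Big/\!\iint\chi_k .$$

A change of variables gives $\|\chi_k\|_2=t_k$. For a kernel $K$ put

$$R_0(K)=\iint K\omega+\sqrt{I_0}\,\|K\|_2,\qquad R_1(K)=\iint K\,L_2|y|^{a_2}+\sqrt{I_1}\,\|K\|_2 .$$

Since $t_k\|\chi_k\|_2=\iint\chi_k^2$, we have

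$$R_0(K_0)=A_0,\qquad R_0(K_1)+R_1(K_1)=2A_1 .\tag{2}$$

The third kernel is $K_2(u,y)=T^{-1}K_0(u/T^2,Ty)$. As $R_1(K_2)\to0$ when $T\to\infty$, we may fix $T$ so that $R_1(K_2)\le A^*$.

**Robust means.** Let $m=\lceil\log^2n\rceil$, $\ell=\lfloor n/m\rfloor-\lceil n/m^2\rceil$ and $B=(\log n)^{1/4}$. Take $m$ consecutive stretches of $\lfloor n/m\rfloor$ observations, and call the first $\ell$ observations of each stretch a block. For a function $\varphi(X,Y)$, let $\bar\varphi_j$ be its average over block $j$. Define $\hat\mu(\varphi)$ as the midpoint of the zero set of

$$t\mapsto\sum_{j=1}^m\operatorname{clip}\big(\sqrt{\ell/p}\,(\bar\varphi_j-t)\big),\qquad \operatorname{clip}(x)=\max(-B,\min(x,B)).$$

**The estimator.** Equip $\mathcal Z$ with the metric

$$\varrho(z,z')=\max\big(\|\theta-\theta'\|/h_K,\ |u-u'|/h_K,\ |y-y'|/h_H\big).$$

Let $\mathcal Z_1$ be a maximal $(1/\log n)$-separated subset and $\mathcal Z_2$ a maximal $n^{-2}$-separated subset. Let $\pi z$ be a point of $\mathcal Z_1$ nearest to $z$. For $K\in\{K_0,K_1,K_2\}$ set

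$$\varphi^{\rm N}_z=K\Big(\frac{U^\theta-u}{h_K},\frac{Y-y}{h_H}\Big),\qquad \varphi^{\rm D}_z=\int_{-\infty}^YK\Big(\frac{U^\theta-u}{h_K},\frac{t-y}{h_H}\Big)dt,$$

$$\bar h_K(z)=\frac{\mathbb E\varphi^{\rm N}_z}{\mathbb E\varphi^{\rm D}_z},\qquad \hat h_K(z)=\frac{\hat\mu(\varphi^{\rm N}_{\pi z})+\hat\mu(\varphi^{\rm N}_z-\varphi^{\rm N}_{\pi z})}{\hat\mu(\varphi^{\rm D}_z)},$$

with $\hat h_K(z)=0$ if the denominator vanishes. Let $c^*=(R_1(K_1)-R_0(K_1))/2$. On $\mathcal Z_2$ the estimator is

$$\hat h=\min\Big\{\max\big(\hat h_{K_0},\ \hat h_{K_1}+c^*\delta\big),\ \max\big(\hat h_{K_1}-c^*\delta,\ \hat h_{K_2}\big)\Big\}.\tag{3}$$

Elsewhere it takes its value at a nearest point of $\mathcal Z_2$. It does not use the mixing rate.

## 3. ASSUMPTIONS

Fix $C_0,r_0>0$ and a nondecreasing function $\varpi$ with $\varpi(0+)=0$ and $\varpi(t)\ge t^{\min(a_1,a_2)}$. Let $\mathcal N_\theta$ be the union of the squares $[u-r_0,u+r_0]\times[y-r_0,y+r_0]$ over $(\theta,u,y)\in\mathcal Z$. The conditions below are required for every $\theta\in\Theta$.

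**(U1)** $\|X\|\le C_0$ almost surely. On $\mathcal N_\theta$ we have $g_\theta\le C_0$, $e_\theta\ge1/C_0$ and
$$|e_\theta(u,y)-e_\theta(u',y')|\le C_0\,\varpi(|u-u'|+|y-y'|).$$

**(U2)** On $\mathcal N_\theta$, $|h_\theta(u,y)-h_\theta(u',y')|\le\omega(u-u',y-y')$. On $\mathcal Z$, $h\le\sigma^2e$.

**(U3)** (a) $\alpha(k)\le C_0k^{-a}$, where $a>1$.

(b) For some $\rho\in(0,1]$ with $\rho(a+1)>2s+1$, all $i\ne j$ and all rectangles $J\times J'\subset\mathcal N_\theta$,
$$\mathbb P(U_i^\theta,U_j^\theta\in J)\le C_0|J|^{1+\rho},\qquad \mathbb P(U_i^\theta,U_j^\theta\in J;\ Y_i,Y_j\in J')\le C_0(|J||J'|)^{1+\rho}.$$

**(U4)** For $0<r\le1$, $\Theta$ can be covered by $C_0r^{-d}$ balls of radius $r$.

The next two conditions are needed only for the exact constant.

**(U5)** There is a fixed finite-dimensional subspace $E$, with orthogonal projection $\Pi$, such that:

(a) $\|\Pi v\|\ge c_\Theta\|v\|$ for all $v\in\operatorname{span}(\theta,\theta')$ and $\theta,\theta'\in\Theta$, where $c_\Theta>0$;

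(b) given $X-\Pi X$, both $\Pi X$ and $(\Pi X,Y)$ have conditional densities bounded by $C_0$.

**(U6)** Either $a>1+D/2$, or $\beta(k)\le C_0k^{-a}$ for all $k$.

With all parameters fixed, $\mathcal P$ denotes the class of laws of sequences satisfying (U1)-(U6).

*Comments on assumptions:* The Hölder conditions of [6] on $f_\theta$ and $F_\theta$, with $F_\theta$ bounded away from one, give a Hölder hazard as in (U2). The ratio $h/e$ is the usual variance factor in hazard estimation. Condition (U1) corresponds to $\phi(h_K)\asymp h_K$. The boundedness of $X$, the equicontinuity of $e_\theta$ and the presence of $Y$ in (U3)(b) are not among the stated hypotheses of [6]. Since $s\le1/2$, bounded pair densities give (U3)(b) with $\rho=1$ for every $a>1$.

The statement in [6] allows larger index sets than (U4). However, the Fuk-Nagaev remainder $A_2$ in its proof is polynomial in $n$ and is multiplied by $N^{S_{\mathcal H}}N^{\Theta_{\mathcal H}}$. That argument therefore also needs polynomial covering numbers, for both sets. Here $S_{\mathcal H}$ may be a whole ball of $\mathcal H$.

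Condition (U5)(a) holds if $\Theta$ has a finite-dimensional span. It also holds for every compact $C^1$ submanifold of the unit sphere of $\mathcal H$ without antipodal pairs. Indeed, the normalized vectors $\theta\pm\theta'$ then form a relatively compact set, on which finite-rank projections approximate the identity uniformly.

## 4. MAIN RESULT: EXACT UNIFORM ALMOST COMPLETE CONVERGENCE

**Theorem 1.** (i) Under (U1)-(U4),

$$\sup_{\theta\in\Theta}\ \sup_{x\in S_{\mathcal H}}\ \sup_{y\in S_{\mathbb R}}\big|\hat h_\theta(\langle x,\theta\rangle,y)-h_\theta(\langle x,\theta\rangle,y)\big|=O_{a.co.}\Big(\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}\Big).$$

(ii) Under (U1)-(U6), for every $A>A^*$,

$$\sum_n\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\hat h-h\|_{\mathcal Z}>A\delta\big)<\infty .$$

**Theorem 2.** Let $S_{\mathcal H}$ be a ball of positive radius and $S_{\mathbb R}$ an interval of positive length. Let $\Theta$ satisfy (U4) and (U5)(a). Suppose that each nonempty relatively open $\Theta_0\subset\Theta$ needs at least $c(\Theta_0)r^{-d}$ balls of radius $r\le1$ to be covered, with $c(\Theta_0)>0$, as is the case for a $d$-dimensional manifold. If $C_0$ is large enough, then:

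(i) For every $A<A^*$, all large $n$ and every estimator $\tilde h$,

$$\sup_{\mathbb P\in\mathcal P,\ \mathbb P\text{ i.i.d.}}\mathbb P\big(\|\tilde h-h\|_{\mathcal Z}>A\delta\big)\ge\frac1n .$$

(ii) There are two stationary sequences satisfying (U1), (U2), (U5), the inequalities of (U3)(b) with $\rho=1$, and $\alpha(k)\le\beta(k)\le2/k$, such that no estimator is almost completely consistent for both.

In this setting $A^*$ is therefore the exact minimax constant for almost complete convergence, and the condition $a>1$ cannot be weakened.

Theorem 1 rests on three lemmas, in which $K$ is any of $K_0,K_1,K_2$. An event is called *negligible* if its probability is $O(n^{-1-\eta})$ for some $\eta>0$. All constants and all $O$ and $o$ terms are uniform over the laws considered.

**Lemma 1.** Under (U1) and (U2), $\|\bar h_K-h\|_{\mathcal Z}\le\delta\big(\iint K\omega+o(1)\big)$. Moreover, $|h(z)-h(z')|=o(\delta)$ whenever $\varrho(z,z')\le n^{-2}$.

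**Lemma 2.** Assume (U1), (U2), (U4) and (U5), and let $\varepsilon>0$. For large $n$ there is a nonrandom set $\mathcal R\subset\mathcal Z$, depending on the law of $(X,Y)$, such that $|\pi(\mathcal R)|\le n^{\min(D,1)+o(1)}$ and

$$|\bar h_K(z)-h(z)|\le\delta\Big(\iint K\,L_2|y|^{a_2}+\varepsilon\Big)\qquad\text{for all }z\notin\mathcal R .$$

**Lemma 3.** Under (U1)-(U4), $\max_{\mathcal Z_2}|\hat h_K-\bar h_K|\le C\delta$ outside a negligible event. Assume also (U6), and let $\mathcal S\subset\mathcal Z_2$ be nonrandom with $|\pi(\mathcal S)|\le n^{D'+o(1)}$, where $0\le D'\le D$. Then for each $\varepsilon>0$, outside a negligible event,

$$\max_{\mathcal S}|\hat h_K-\bar h_K|\le\delta\big(\sqrt{1+D'}\,\|K\|_2+\varepsilon\big).$$

*Proof of Theorem 1:* By the second assertion of Lemma 1, it suffices to consider $z\in\mathcal Z_2$. Part (i) then follows from Lemmas 1 and 3.

For (ii), say that $z$ has type $0$ if $z\in\mathcal R$ and type $1$ otherwise. Apply Lemma 3 to the two types, with $D'=\min(D,1)$ and $D'=D$ respectively, and add the bias bounds of Lemmas 1 and 2. Outside a negligible event, every $z$ of type $k$ satisfies

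$$|\hat h_K(z)-h(z)|\le\delta\,(R_k(K)+2\varepsilon),\qquad K\in\{K_0,K_1,K_2\}.$$

Write (3) as $\min_i\max_j\hat h_{ij}$, where

$$\hat h_{00}=\hat h_{K_0},\quad \hat h_{01}=\hat h_{K_1}+c^*\delta,\quad \hat h_{10}=\hat h_{K_1}-c^*\delta,\quad \hat h_{11}=\hat h_{K_2}.$$

By (2), $R_0(K_1)+c^*=R_1(K_1)-c^*=A_1$. Also $R_0(K_0)\le A^*$ and $R_1(K_2)\le A^*$. Hence, at a point of type $k$ and for all $i,j$,

$$\hat h_{kj}\le h+(A^*+2\varepsilon)\delta,\qquad \hat h_{ik}\ge h-(A^*+2\varepsilon)\delta .$$

Since $\min_i\hat h_{ik}\le\hat h\le\max_j\hat h_{kj}$, the result follows. ∎

**Corollary 1.** In the setting of Theorem 2, the exact minimax almost complete error over $\mathcal P$ is

$$A^*\delta=\Big(\frac{2\Lambda\,\sigma^2L_1^{1/a_1}L_2^{1/a_2}}{\kappa}\,\frac{\log n}n\Big)^{\frac s{2s+1}},\qquad 
\Lambda=\begin{cases}1+D,& D\le1,\\ 2,&1\le D\le D^*,\\ 2^{-2-1/a_1}\big(\sqrt2+\sqrt{1+D}\big)^2,& D\ge D^*,\end{cases}$$

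where $D^*=2\big(2^{1+1/(2a_1)}-1\big)^2-1$.

Lemmas 1 and 3 alone, with one optimized kernel, give $\Lambda=1+D$. This is the value suggested by the covering number, and it is optimal only when $D\le1$, that is, when $d\le2a_1$.

For Lipschitz hazards, $A^*\delta=(6\Lambda\sigma^2L_1L_2\log n/n)^{1/4}$. Here $\Lambda=3/2$ for $d=0$, $\Lambda=7/4$ for $d=1$, and $\Lambda=2$ for every $d$ from $2$ to $20$. For large $d$, $\Lambda\sim d/32$, whereas $1+D\sim d/4$. The first alternative in (U6) reads $a>(d+10)/8$, which is weaker than the mixing condition of [6] for all $d\le26$.

## 5. CONCLUSION

Under (U1)-(U6), the order bound of [6] is replaced by an exact minimax statement. Dependence of the permitted kind costs nothing, even in the constant, and over a range of dimensions a larger index set costs nothing either.

These results concern the estimator (3), which differs from the local linear estimator and uses $a_1,a_2,L_1,L_2,\sigma$ and $d$. Adaptation is not treated. For sequences that are only $\alpha$-mixing, with $1<a\le1+D/2$, we obtain the optimal rate but not the exact constant.

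## 6. APPENDIX

Three published results are used.

**(T1)** *Coupling* [22]. Let a real variable $V$ and a $\sigma$-field $\mathcal M$ have strong mixing coefficient $\alpha$. Using one extra independent uniform variable, one can construct a copy $V^*$ of $V$, independent of $\mathcal M$, with $\mathbb E|V-V^*|\le2\int_0^{2\alpha}Q_{|V|}$. Here $Q_{|V|}$ is the upper quantile function of $|V|$. The bound is at most $3\sqrt\alpha\,\|V\|_2$ and at most $4\alpha\|V\|_\infty$. Applied successively along a sequence, this gives independent copies of its terms.

**(T2)** *Covariance inequality* [23]. If $V,V'$ are bounded Hilbert-valued variables with strong mixing coefficient $\alpha$, then $|\mathbb E\langle V,V'\rangle-\langle\mathbb EV,\mathbb EV'\rangle|\le C\alpha\|V\|_\infty\|V'\|_\infty$, with $C$ absolute.

**(T3)** *Kolmogorov's exponential bounds* [24]. Let $S_n$ have variance one and be a sum of independent centered variables bounded by $c_n$. If $x_n\to\infty$ and $c_nx_n\to0$, then $\log\mathbb P(S_n\ge x_n)\sim-x_n^2/2$.

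Given a constant $C_1$, call $\varphi$ *admissible* with variance bound $v_\varphi\in[1/C_1,C_1]$ if, writing $\varphi_i=\varphi(X_i,Y_i)$,

$$|\varphi|\le C_1,\qquad\mathbb E\varphi^2\le v_\varphi p,\qquad\mathbb E|\varphi_i\varphi_j|\le C_1p^{1+\rho}\quad(i\ne j).$$

**Lemma 4.** Assume (U3). Let $\varphi$ be admissible and put $Z_j=\sqrt{\ell/p}\,(\bar\varphi_j-\mathbb E\varphi)$. For some $\eta>0$ there is, on an enlarged space, a variable $G$ with

$$\mathbb E|Z_j-G|\le Cn^{-\eta},\qquad\mathbb E\exp(\lambda G)\le\exp\{(1+o(1))v_\varphi\lambda^2/2\}\quad(|\lambda|\le\log n).$$

*Proof:* Take $\eta$ small, $q=\lfloor p^{-\rho}n^{-2\eta}\rfloor$ and $q'=\lfloor qn^{-2\eta}\rfloor$, so that $q'\to\infty$ and $q=o(\ell)$. Cut the block alternately into long pieces of length $q$ and short pieces of length $q'$. The last piece may be incomplete. For a piece of length $k$, let $V=\sum\varphi_i$ and $H=\sum|\varphi_i|$. Admissibility gives

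$$\mathbb E\Big(H^2-\sum\varphi_i^2\Big)\le C_1kpn^{-2\eta},\qquad\mathbb EV^2\le kp\,(v_\varphi+C_1n^{-2\eta}).\tag{4}$$

Use (T1) to replace the long sums by independent copies, and do the same separately for the short sums. After division by $\sqrt{\ell p}$, the total $L^1$ error is at most

$$C\sqrt{\ell\,\alpha(q')/q}\le C\big(n^{1+(4a+2)\eta}\,p^{\rho(a+1)}\big)^{1/2}\le Cn^{-\eta}.$$

The last inequality holds for small $\eta$, because $p=n^{-1/(2s+1)+o(1)}$ and $\rho(a+1)>2s+1$. By (4), the centered short copies contribute $O(n^{-\eta})$ in $L^2$ after the same normalization.

Now set a long sum to zero when its modulus exceeds $b=n^{-\eta}\sqrt{\ell p}$. For small $\eta$, $b\to\infty$, so on $\{H>b\}$ we have $\sum\varphi_i^2\le C_1H\le H^2/2$. Thus (4) gives

$$\mathbb E|V|1_{\{|V|>b\}}\le2C_1kpn^{-2\eta}/b .$$

The normalized total of these errors is $O(n^{-\eta})$.

Let $G$ be the normalized sum of the truncated and centered long copies. Its terms are independent and bounded by $2n^{-\eta}$, and its variance is at most $v_\varphi+o(1)$. Bernstein's bound on the moment generating function concludes the proof. ∎

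**Lemma 5.** Assume (U3), and let $\mathcal F$ be a family of at most $n^{D'+o(1)}$ admissible functions. There is a number $I$, depending only on $a$ and $D'$, such that outside a negligible event

$$|\hat\mu(\varphi)-\mathbb E\varphi|\le\sqrt{2Iv_\varphi p\log n/n}\qquad\text{for all }\varphi\in\mathcal F .$$

If $a>1+D'/2$, or if $\beta(k)\le C_0k^{-a}$, then any $I>1+D'$ may be used.

*Proof:* By symmetry it is enough to treat upper deviations. Put

$$\gamma_\varphi=\sqrt{2v_\varphi\log n},\qquad x=\gamma_\varphi\sqrt{I\ell/n}=o(1),\qquad \xi_j=\operatorname{clip}(Z_j-x)+x .$$

For an interval $J\subset\{1,\dots,m\}$ and $\tau>0$, define the random set

$$\mathcal A_J(\tau)=\Big\{\varphi\in\mathcal F:\sum_{j\in J}\xi_j\ge\tau\gamma_\varphi\sqrt{|J|}\Big\}.$$

An upper deviation of $\hat\mu(\varphi)$ implies $\sum_{j\le m}\xi_j\ge mx$. Since $m\ell/n\to1$, it suffices to show that $\{\mathcal A_{\{1,\dots,m\}}(\tau)\ne\emptyset\}$ is negligible for some $\tau<\sqrt I$. Write $\alpha_n=\alpha(\lceil n/m^2\rceil)\le n^{-a+o(1)}$.

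*Step 1: one function.* For $0\le\lambda\le C\sqrt{\log n}$ and $G$ as in Lemma 4,

$$\exp(\lambda\xi_j)\le\exp(\lambda G)+\lambda(x-B-G)_++\lambda\exp(2\lambda B)\,|Z_j-G| .$$

Here $\mathbb E(x-B-G)_+\le C\exp(-cB^2)$ and $\exp(2\lambda B)=n^{o(1)}$, so the last two terms have expectation $o(1/m)$. Chernoff's inequality with $\lambda=\tau\gamma_\varphi/(v_\varphi\sqrt{|J|})$ gives, for independent copies $\xi_j^*$,

$$\mathbb P\Big(\sum_{j\in J}\xi_j^*\ge\tau\gamma_\varphi\sqrt{|J|}-1\Big)\le n^{-\tau^2+o(1)}.\tag{5}$$

By (T1), the copies can be chosen with $\mathbb P(\sum_j|\xi_j-\xi_j^*|>1)\le CmB\alpha_n$. Hence

$$\mathbb P\big(\varphi\in\mathcal A_J(\tau)\big)\le n^{-\min(\tau^2,a)+o(1)}.\tag{6}$$

Under $\beta$-mixing, the joint law of the blocks is within $n^{-a+o(1)}$ of the product law in total variation. In that case (5) and a union bound prove the assertion. It remains to treat $\alpha$-mixing.

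*Step 2: splitting an interval.* If $0<\tau'<\tau/\sqrt2$ and $n$ is large, then

$$\mathcal A_J(\tau)\subset\bigcup\big(\mathcal A_{J_1}(\tau')\cap\mathcal A_{J_2}(\tau')\big),\tag{7}$$

where the union is over the splittings of $J$ into two nonempty consecutive intervals.

To see this, take $\varphi\in\mathcal A_J(\tau)$. Let $J_1$ be the shortest nonempty initial segment of $J$ with $\varphi\in\mathcal A_{J_1}(\tau')$, and let $J_2=J\setminus J_1$. The sum over $J_1$ is at most $\tau'\gamma_\varphi\sqrt{|J_1|}+2B$. Since $\sqrt{|J_1|}+\sqrt{|J_2|}\le\sqrt{2|J|}$, the sum over $J_2$ is at least

$$\tau'\gamma_\varphi\sqrt{|J_2|}+(\tau-\sqrt2\,\tau')\gamma_\varphi-2B>\tau'\gamma_\varphi\sqrt{|J_2|}.$$

In particular $J_2$ is nonempty, and (7) follows.

For one splitting, call the two random sets $\mathcal A$ and $\mathcal A'$. Apply (T2) in $\mathbb R^{\mathcal F}$ to the vectors $1_{\mathcal A}1_{\{|\mathcal A|\le t\}}$ and $1_{\mathcal A'}1_{\{|\mathcal A'|\le t'\}}$. This gives

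$$\mathbb E\big[|\mathcal A\cap\mathcal A'|;\ |\mathcal A|\le t,\ |\mathcal A'|\le t'\big]\le\sum_\varphi\mathbb P(\varphi\in\mathcal A,\ |\mathcal A|\le t)\,\mathbb P(\varphi\in\mathcal A')+C\alpha_n\sqrt{tt'}.\tag{8}$$

*Step 3: any $a>1$.* Let $\zeta=(a-1)/2$, $\tau_i=2^i\sqrt a$ and $N_i=|\mathcal F|n^{-i\zeta}$. We claim that for each fixed $i$,

$$\max_J\mathbb P\big(|\mathcal A_J(\tau_i)|>N_i\big)\le n^{-a+\zeta+o(1)}.$$

This is trivial for $i=0$. For the induction step use (7) with $\tau'=\tau_{i-1}$. By (6), the right side of (8) with $t=t'=N_{i-1}$ is at most $N_{i-1}n^{-a+o(1)}$. Markov's inequality gives

$$\mathbb P\big(|\mathcal A\cap\mathcal A'|>N_i/m\big)\le\mathbb P(|\mathcal A|>N_{i-1})+\mathbb P(|\mathcal A'|>N_{i-1})+n^{-a+\zeta+o(1)}.$$

There are fewer than $m$ splittings, so the claim follows. If $i\zeta>D'$, then $N_i<1$. Since $a-\zeta>1$, any $I>\tau_i^2$ works.

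*Step 4: $a>1+D'/2$.* Given $I>1+D'$, choose $I'$ with $1+D'<I'<\min(I,2a)$. Use (7) with $\tau'=\sqrt{I'/2}$ and $\sqrt{I'}<\tau<\sqrt I$. By (6), each $\varphi$ belongs to $\mathcal A$ with probability at most $n^{-I'/2+o(1)}$, and likewise to $\mathcal A'$.

For $t\in\{1,2,4,\dots\}$ put $t'=n^{D'}/t$. The definition of $\alpha_n$ and Markov's inequality give

$$\mathbb P\big(|\mathcal A|>t/2,\ |\mathcal A'|>t'\big)\le2n^{-D'}\,\mathbb E|\mathcal A|\,\mathbb E|\mathcal A'|+\alpha_n\le n^{D'-I'+o(1)}+\alpha_n .$$

Combining this with (8),

$$\mathbb P\big(\mathcal A\cap\mathcal A'\ne\emptyset,\ t/2<|\mathcal A|\le t\big)\le n^{D'-I'+o(1)}+n^{D'/2-a+o(1)}.$$

Both exponents are below $-1$. Summing over the $O(\log n)$ values of $t$ and over the splittings ends the proof. ∎

*Proof of Lemma 1:* For $z=(\theta,u,y)$ put

$$e_z(u',y')=e_\theta(u+h_Ku',y+h_Hy'),\qquad r_z(u',y')=e_z(u',y')\big\{h_\theta(u+h_Ku',y+h_Hy')-h(z)\big\}.$$

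The density of $(U^\theta,Y)$ is $h_\theta e_\theta$, so

$$\mathbb E\varphi_z^{\rm D}=p\iint Ke_z,\qquad \bar h_K(z)-h(z)=\iint Kr_z\Big/\iint Ke_z .\tag{9}$$

By (U1), (U2) and (1), on any fixed compact set,

$$e_z=(1+o(1))\,e(z),\qquad |r_z|\le(1+o(1))\,e(z)\,\delta\,\omega .\tag{10}$$

This proves the first assertion.

For the second, form the same ratio of expectations with a Lipschitz kernel and both bandwidths equal to $1/n$. It is within $O(n^{-\min(a_1,a_2)})$ of $h$, and its denominator is at least $cn^{-2}$. Passing from $z$ to $z'$ moves the arguments of the kernel by $O(1/n)$, because $X$ is bounded. Numerator and denominator therefore change by $O(n^{-3})$, and the ratio by $O(1/n)$. Hence $|h(z)-h(z')|=O(n^{-\min(a_1,a_2)})=o(\delta)$. ∎

*Proof of Lemma 2:* By (U4) and (1), $|\mathcal Z_1|\le n^{D+o(1)}$. It is thus enough to obtain $|\pi(\mathcal R)|\le n^{1+o(1)}$. We treat one kernel $K$; the three resulting sets are then united.

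*Step 1: a kernel with the same moments and little bias in $u$.* Let $M=\dim E$. Let $Q_0,\dots,Q_M$ be polynomials on $[-1,1]$, extended by zero, with $\int u^iQ_j(u)\,du=1_{\{i=j\}}$ for $i,j\le M$. Put $m_j(y)=\int u^jK(u,y)\,du$, and note that $m_1=0$ by symmetry. Define

$$\tilde K(u,y)=TK(Tu,y)+\sum_{j=2}^M(1-T^{-j})\,m_j(y)\,T^{-j-1}Q_j(u/T),\qquad W=K-\tilde K .$$

Then $\int u^iW(u,y)\,du=0$ for all $i\le M$ and all $y$. Moreover,

$$\iint|\tilde K|\,\omega\le\iint K\,L_2|y|^{a_2}+C\big(T^{-a_1}+T^{a_1-2}\big).$$

Fix $T$ so that the last term is below $\varepsilon/2$.

*Step 2: the set $\mathcal R$.* Let $\nu$ be the product of the law of $X-\Pi X$ with a measure on $E$ whose density is smooth, compactly supported and equal to one on the ball of radius $C_0$. By (U5)(b), $(X,Y)$ has a density $q\le C_0$ with respect to $\nu\otimes dy$, and $\bar q(x,y)=\int_y^\infty q(x,t)\,dt\le C_0$. We work in $L^2(\nu\otimes dy)$, with $y$ restricted to a bounded neighborhood of $S_{\mathbb R}$. Put

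$$W_z(x,t)=W\Big(\frac{\langle x,\theta\rangle-u}{h_K},\frac{t-y}{h_H}\Big),\qquad \mathcal R=\Big\{z:|\langle q,W_z\rangle|+|\langle\bar q,W_z\rangle|>\frac{p\delta}{\log n}\Big\}.$$

For $z\notin\mathcal R$,

$$\iint Wr_z=p^{-1}\big\{\langle q,W_z\rangle-h(z)\langle\bar q,W_z\rangle\big\}=o(\delta).$$

Writing $K=\tilde K+W$ in the numerator of (9) and using (10) gives the stated bias bound.

*Step 3: almost orthogonality.* For $\theta,\theta'\in\Theta$, let $\Delta=\Delta(\theta,\theta')$ be the sine of the angle between the lines they span. If $\Delta>0$, write $\theta'=c\theta+\Delta v$, where $v$ is a unit vector orthogonal to $\theta$.

By (U5)(a), the map $x\mapsto(\langle x,\theta\rangle,\langle x,v\rangle)$, restricted to $E$, has singular values in $[c_\Theta,1]$. The image of $\nu$ under this map therefore has a density $\gamma(t,t')$ whose support and derivatives of each order are bounded uniformly in $\theta,\theta'$. The same holds for the image under $x\mapsto\langle x,\theta\rangle$. In particular $\|W_z\|^2\le Cp$.

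Suppose $\Delta>h_K$, and in $\langle W_z,W_{z'}\rangle$ integrate first over $t'=\langle x,v\rangle$. The factor $W_z$ does not depend on $t'$. The factor $W_{z'}$ is supported on an interval of length $O(h_K/\Delta)$ and annihilates polynomials of degree at most $M$. Taylor's formula for $\gamma$ gives, in all cases,

$$|\langle W_z,W_{z'}\rangle|\le Cp\,\min\{1,(h_K/\Delta)^{M+2}\}.\tag{11}$$

*Step 4: counting.* Take a maximal $1$-separated subset of $\mathcal R$, and fix one of its points $z$. If $\Delta\le2^ih_K$ and $\langle W_z,W_{z'}\rangle\ne0$, then $(\theta',u')$ is within $C2^ih_K$ of $\pm(\theta,u)$, and $|y'-y|\le Ch_H$. Since $\Pi$ is bi-Lipschitz on $\Theta$, comparing volumes in $E\times\mathbb R^2$ shows that the subset has at most $C2^{i(M+1)}$ such points $z'$.

By (11), the absolute row sums of the Gram matrix of these $W_z$ are at most $Cp$, and so is its operator norm. Summing over the subset,

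$$\sum_z\big(\langle q,W_z\rangle^2+\langle\bar q,W_z\rangle^2\big)\le Cp\,\big(\|q\|^2+\|\bar q\|^2\big)\le Cp .$$

The subset thus has at most $C\log^2n/(p\delta^2)\le Cn\log n$ points. Every point of $\pi(\mathcal R)$ is within $\varrho$-distance $2$ of one of them. A $\varrho$-ball of radius $2$ contains at most $C(\log n)^{M+2}$ points of $\mathcal Z_1$, so $|\pi(\mathcal R)|\le n^{1+o(1)}$. ∎

*Proof of Lemma 3:* Fix $\varepsilon'>0$. By (U1) and (U2),

$$\mathbb E(\varphi^{\rm N}_z)^2=p\big\{\|K\|_2^2\,h(z)e(z)+o(1)\big\}.$$

With (U3)(b), this shows that $\varphi_z^{\rm N}$ is admissible with variance bound $\sigma^2e(z)^2\|K\|_2^2+\varepsilon'$. Since $X$ is bounded and $K$ is uniformly continuous,

$$|\varphi^{\rm N}_z-\varphi^{\rm N}_{\pi z}|\le o(1)\,1_{\{|U^\theta-u|\le Ch_K,\ |Y-y|\le Ch_H\}},\qquad|\varphi^{\rm D}_z|\le Ch_H1_{\{|U^\theta-u|\le Ch_K\}}.$$

These two functions are therefore admissible with variance bound $\varepsilon'$.

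The set $\mathcal Z_2$ has polynomial size, and the number $I$ in Lemma 5 does not depend on $\varepsilon'$. Hence, outside a negligible event, the means of these two functions are estimated within $C\sqrt{\varepsilon'}\,p\delta$ for all $z\in\mathcal Z_2$, with $C$ independent of $\varepsilon'$.

Lemma 5 applied to $\{\varphi_z^{\rm N}:z\in\pi(\mathcal S)\}$, together with (1), bounds the remaining error by

$$p\delta\,\sqrt{I\big(e(\pi z)^2\|K\|_2^2+\varepsilon'/\sigma^2\big)} .$$

Under (U6) any $I>1+D'$ is allowed. Without (U6), take $\mathcal S=\mathcal Z_2$ and the finite $I$ of Lemma 5.

The uniform continuity of $K$ also gives $\mathbb E|\varphi_z^{\rm D}-\varphi_{\pi z}^{\rm D}|=o(p)$. By (9) and (10), $\mathbb E\varphi_z^{\rm D}=(1+o(1))\,p\,e(\pi z)$. Finally, if $\hat N$ denotes the numerator of $\hat h_K(z)$, then

$$\hat h_K(z)-\bar h_K(z)=\frac{\big(\hat N-\mathbb E\varphi^{\rm N}_z\big)-\bar h_K(z)\big(\hat\mu(\varphi^{\rm D}_z)-\mathbb E\varphi^{\rm D}_z\big)}{\hat\mu(\varphi^{\rm D}_z)} .$$

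As $\bar h_K$ is bounded, both assertions follow by taking $\varepsilon'$ small and, under (U6), $I$ close to $1+D'$. ∎

*Proof of Theorem 2(i):* Choose $k\in\{0,1\}$ with $A_k=A^*$. Put $\Gamma=I_k-I_0$ and $\Psi(t)=t+\Gamma/(4t)$. Then $\Psi(t_k)=\sqrt{I_k}$ and $\Psi'(t_k)>0$. Fix, in this order:

- $\varepsilon>0$ such that $(1-2\varepsilon)A_k>A$ and $\Psi$ is increasing on $[(1-2\varepsilon)t_k,t_k]$;
- $\tau>1$ such that $\Psi((1-\varepsilon/2)t_k)<\tau<\sqrt{I_k}$;
- $\eta\in(0,1)$ such that $(d+2)\eta<I_k-\tau^2$ and $h_Kn^\eta\to0$;
- an integer $M\ge(D+3)/\eta$.

For a function $F$ of $(u,y)$, let $[F]$ be its Lipschitz seminorm for the metric $\omega(u-u',y-y')$.

*Step 1: a reference law.* Let $X$ have a smooth, compactly supported density on $E$, positive on a ball so large that $g_\theta\ge c>0$ on every $\mathcal N_\theta$. As in the proof of Lemma 2, the projections of $X$ on the lines and planes spanned by elements of $\Theta$ have densities with uniformly bounded derivatives. Also $g_\theta(u)$ is continuous in $(\theta,u)$.

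Put $y_*=\min S_{\mathbb R}-r_0-1$. Let $Y-y_*$ be exponential with rate $\lambda$ and independent of $X$. Write $S_0$ for the survival function of $Y$ and $f_0=\lambda S_0$ for its density. The variance factor is $v_0(z)=\lambda/(g_\theta(u)S_0(y))$. Its supremum on $\mathcal Z$ increases continuously from $0$ to $\infty$ with $\lambda$.

Choose $\lambda$ so that this supremum lies in $[\sigma^2/2,\sigma^2)$ and is close to $\sigma^2$. Then choose a small box $\Theta_0\times J\times J'\subset\mathcal Z$ on which $v_0$ is close to its supremum. Here $\Theta_0$ is relatively open with diameter less than one, and $J,J'$ are open intervals. Put $S_*=\inf_{J'}S_0$. On the box, $v_0/\sigma^2$ and $S_0/S_*$ can thus be made as close to one as we wish.

*Step 2: the bumps.* If $k=0$, let $(w^-,w^+)=(-1,1)$ and $\chi^\circ=0$. If $k=1$, let $(w^-,w^+)=(0,2)$ and $\chi^\circ(y)=-(A_1-L_2|y|^{a_2})_+$. In both cases $[\chi^\circ+w^\pm\chi_k]\le1$. For $k=1$ this follows from the identity $\chi^\circ+2\chi_1=\max(\chi^\circ,A_1-\omega)$.

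Mollify $\chi^\circ$ and $\chi_k$ by one narrow smooth probability kernel, which preserves these bounds, and multiply both by $1-\varepsilon$. Take a smooth, compactly supported function on $\mathbb R$ with integral one and vanishing moments of orders $1,\dots,M$. Let $P_u$ and $P_y$ denote convolution in $u$ and in $y$ with its dilation by a factor $T$, normalized to have integral one. Apply $\mathrm{Id}-P_y$ to the first function and $(\mathrm{Id}-P_u)(\mathrm{Id}-P_y)$ to the second.

The corrections are $O(1/T)$ in $C^1$ norm and, for the second function, $O(T^{-1/2})$ in $L^2$ norm. For large $T$ we obtain smooth, compactly supported functions $\psi^\circ(y)$ and $\psi(u,y)$ with

$$[\psi^\circ+w^\pm\psi]\le1-\frac\varepsilon2,\qquad\int\psi^\circ\,dy=\int\psi\,dy=\int u^i\psi\,du=0\quad(0\le i\le M).\tag{12}$$

Moreover, $\psi(0,0)$ and $\|\psi\|_2$ are as close as we wish to $(1-\varepsilon)A_k$ and $(1-\varepsilon)t_k$. We arrange that, on the box,

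$$\frac{S_*}{S_0(y)}\,\psi(0,0)\ge(1-2\varepsilon)A_k,\qquad t(z):=\frac{\sigma S_*\|\psi\|_2}{S_0(y)\sqrt{v_0(z)}}\in\big[(1-2\varepsilon)t_k,\ (1-\varepsilon/2)t_k\big].\tag{13}$$

*Step 3: the prior.* Choose $\mathcal T\subset\Theta_0$ with $\Delta(\vartheta,\vartheta')\ge2h_Kn^\eta$ for distinct elements and

$$|\mathcal T|=\max\big(1,\lfloor p\,n^{I_k-1-(d+1)\eta}\rfloor\big).$$

This is possible because $(h_Kn^\eta)^{-d}=p\,n^{D-d\eta+o(1)}$ and $I_k-1\le D$.

Let $Q$ be a large constant, and draw independent phases $o_\vartheta$ uniformly from $[0,Q)$. A *site* is a triple $j=(\vartheta,i,l)\in\mathcal T\times\mathbb Z^2$, where $l$ is such that $[Q(l-1)h_H,Q(l+1)h_H]\subset J'$. Put

$$u_j=(Qi+o_\vartheta)h_K,\qquad y_j=Qlh_H,\qquad z_j=(\vartheta,u_j,y_j),\qquad\psi_j(x,y)=\psi\Big(\frac{\langle x,\vartheta\rangle-u_j}{h_K},\frac{y-y_j}{h_H}\Big).$$

Only $O(|\mathcal T|/p)$ of the $\psi_j$ are nonzero on the support of $X$. Call a site *inner* if $u_j\in J$. There are at least $cn^{I_k-1-(d+1)\eta}$ inner sites.

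Independently of the phases, draw i.i.d. weights $w_j\in\{w^-,w^+\}$ with $\mathbb P(w_j=w^+)/\mathbb P(w_j=w^-)=n^{-\Gamma}$. Keep the law of $X$, and let the conditional density of $Y$ be

$$f_w(y|x)=f_0(y)+S_*\delta\Big\{\sum_l\psi^\circ(y/h_H-Ql)+\sum_jw_j\psi_j(x,y)\Big\}.\tag{14}$$

Let $V(w)$ be the supremum of $|\delta\sum_jw_j\psi_j(x,y)|$ over $y$ and over $x$ in the support of $X$. At a fixed $(x,y)$, the contributions of the different $\vartheta$ to this sum are independent and bounded by $C\delta$. They are centered, because the phases are uniform and $\int\psi\,du=0$. Since $I_0\le2$, their variances add up to at most

$$C|\mathcal T|\,n^{-\Gamma}\delta^2\le C\delta^2+Cn^{-\eta}\log n .$$

The sum has a Lipschitz constant polynomial in $n$. Bernstein's inequality on a net of polynomial size in $E\times J'$ therefore shows that $V(w)\le1/\log n$ with prior probability tending to one.

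Call a configuration *regular* if $V(w)\le2/\log n$. Call it *typical* if $V(w)\le1/\log n$ and at least a third of the inner sites have weight $w^-$. We condition the prior on regularity. Typical configurations then have probability tending to one, and changing one weight in a typical configuration leaves it regular.

*Step 4: regular configurations give laws in $\mathcal P$.* By (12) and regularity, (14) is a bounded conditional density for large $n$. Fix $\theta\in\Theta$, and write the conditional density of $Y$ given $U^\theta=u$ as $f_0(y)+\varphi(u,y)$. We estimate $\varphi$ on $\mathcal N_\theta$. For $\vartheta\in\mathcal T$ write $\vartheta=c\theta+\Delta v$ as before. Let $\gamma(t|u)$ be the conditional density of $\langle X,v\rangle$ given $U^\theta=u$. Its support and derivatives are uniformly bounded.

If $\Delta\ge h_Kn^\eta$, a site with direction $\vartheta$ contributes

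$$S_*\delta\,w_j\int\psi\Big(\frac{cu+\Delta t-u_j}{h_K},\frac{y-y_j}{h_H}\Big)\gamma(t|u)\,dt .$$

The first derivatives of $\psi$ also have the vanishing $u$-moments in (12). Taylor's formula in $t$ bounds this term by $C\delta n^{-\eta M}/p$ in $C^1$ norm. All such sites together contribute $O(\delta/n)$.

Since $\Delta$ is a metric on lines, at most one $\vartheta$ has $\Delta<h_Kn^\eta$. For this $\vartheta$ put

$$G(u,y)=\sum_l\psi^\circ(y-Ql)+\sum_{i,l}w_{(\vartheta,i,l)}\,\psi(u-Qi-o_\vartheta,\ y-Ql).$$

If there is no such $\vartheta$, omit the second sum. For $Q$ large, $[G]\le1-\varepsilon/2$. Indeed, two points within distance $Q/4$ meet at most one row and one column of bumps, so (12) applies. For other pairs, the $\omega$-distance exceeds $4\sup|G|$.

The corresponding part of $\varphi$ is

$$S_*\delta\int G\Big(\frac{cu+\Delta t}{h_K},\frac y{h_H}\Big)\gamma(t|u)\,dt,$$

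with no integration if $\Delta=0$ or if there is no such $\vartheta$. As $|c|\le1$ and $\gamma$ is Lipschitz in $u$, we conclude from (1) that

$$\sup|\varphi|\le C\delta,\qquad[\varphi]\le(1-\varepsilon/2)S_*+o(1).$$

Let $\Phi(u,y)=\int_y^\infty\varphi(u,t)\,dt$. The function $\varphi(u,\cdot)$ is supported on disjoint subintervals of $J'$ of length $O(h_H)$, and it integrates to zero on each of them. Hence $\sup|\Phi|\le C\delta h_H$ and $[\Phi]=o(1)$. The hazard is

$$h_\theta=\frac{f_0+\varphi}{S_0+\Phi}=\lambda+\frac\varphi{S_0}-\frac{\Phi\,(\lambda+\varphi/S_0)}{S_0+\Phi}.\tag{15}$$

Since $\varphi/S_0=\varphi/\max(S_0,S_*)$, we get $[h_\theta]\le1-\varepsilon/2+o(1)$. Also $h/e=v_0+o(1)\le\sigma^2$ on $\mathcal Z$. So (U2) holds for large $n$.

Condition (U1) follows from $e_\theta=g_\theta(S_0+\Phi)$. Conditions (U3), (U5)(b) and (U6) hold for i.i.d. observations with these bounded densities. Since $\lambda$ stays in a fixed compact subset of $(0,\infty)$, the required $C_0$ does not depend on $A$.

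*Step 5: the weights cannot be recovered.* At an inner site, (15) gives

$$h(z_j)=\lambda+\delta\,\frac{S_*}{S_0(y_j)}\big\{\psi^\circ(0)+w_j\psi(0,0)\big\}+o(\delta).$$

Reveal the phases and all weights that are not inner. By (13) and $w^+-w^-=2$, an estimator with $\|\tilde h-h\|_{\mathcal Z}\le A\delta$ then determines every inner weight. The rule most likely to recover all inner weights maximizes the posterior. It fails whenever some configuration has a strictly larger posterior than the true one.

Fix a typical $w$ and an inner site $j$ with $w_j=w^-$. The log-likelihood ratio for changing this weight is

$$\mathcal L_j=\sum_{i\le n}\log\big(1+r_j(X_i,Y_i)\big),\qquad r_j=2S_*\delta\,\psi_j/f_w .$$

Under $w$ we have $|r_j|\le C\delta$ and $\mathbb Er_j=0$. By (1) and (13), $n\mathbb Er_j^2=(8+o(1))\,t^2\log n$, where $t=t(z_j)$. Therefore

$$\mathbb E\mathcal L_j=-(4+o(1))\,t^2\log n,\qquad\operatorname{Var}\mathcal L_j=(8+o(1))\,t^2\log n .$$

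Let $\Omega_j$ be the event that the standardized $\mathcal L_j$ is at least $\tau\sqrt{2\log n}$. On $\Omega_j$,

$$\mathcal L_j\ge\big\{\Gamma+4t(\tau-\Psi(t))+o(1)\big\}\log n>\Gamma\log n .$$

The prior odds of the change are $n^{-\Gamma}$, so on $\Omega_j$ the changed configuration has the larger posterior. By (T3), $\mathbb P(\Omega_j)=n^{-\tau^2+o(1)}$.

Two distinct sites with the same direction have disjoint supports. For sites with different directions, the intersection of the supports has probability at most $Ch_Hh_K^2/\Delta\le Cpn^{-\eta}$. In both cases $\mathcal L_j$ and $\mathcal L_{j'}$ have correlation $o(1)$. Applying (T3) to the sum of the two standardized variables gives $\mathbb P(\Omega_j\cap\Omega_{j'})\le n^{-2\tau^2+o(1)}$.

By the choice of $\eta$, there are at least $\lceil n^{\tau^2-1+\eta}\rceil$ inner sites of weight $w^-$. Bonferroni's inequality over that many sites yields

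$$\mathbb P\Big(\bigcup_j\Omega_j\Big)\ge n^{-1+\eta+o(1)}-n^{-2+2\eta+o(1)}\ge\frac2n .$$

Typical configurations have prior probability at least $1/2$. The prior average of $\mathbb P(\|\tilde h-h\|_{\mathcal Z}>A\delta)$ is therefore at least $1/n$. ∎

*Proof of Theorem 2(ii):* Let $\nu_1$ and $\nu_2$ be the reference laws of Step 1 with rates $\lambda$ and $2\lambda$, where $\lambda$ is now small. Fix $b\in\{1/3,2/3\}$. For each $j\in\mathbb Z$ draw, all independently, an integer $N_j\ge1$ with $\mathbb P(N_j\ge r)=r^{-2}$, and a label equal to $1$ with probability $b$ and to $2$ otherwise.

Say that $j$ covers the times $j,\dots,j+N_j-1$. Each time receives the label of the smallest $j$ covering it, which exists by the Borel-Cantelli lemma. Given the labels, draw the observations independently from $\nu_1$ or $\nu_2$ accordingly.

This sequence is stationary, with marginal law $b\nu_1+(1-b)\nu_2$ and bounded pair densities. Its hazard depends only on $y$. It is $O(\lambda)$ with derivative $O(\lambda^2)$, so (U2) holds for small $\lambda$. Conditions (U1) and (U5) are clear. The two values of $b$ give different hazards at every $y\in S_{\mathbb R}$.

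The observations from time $k$ on agree with those built from the indices $j\ge1$ alone, unless some $j\le0$ covers $k$. That event has probability at most $\sum_{r>k}r^{-2}\le1/k$. The modified observations are independent of those up to time $0$, so $\beta(k)\le2/k$.

For $-n<j\le0$, consider the event that $N_j\ge2n$ and no $j'<j$ covers time $1$. These $n$ events are disjoint, and each has probability at least $(2n)^{-2}\prod_{r\ge3}(1-r^{-2})=1/(6n^2)$. On each of them the whole sample carries the label of $j$.

For both values of $b$, the law of the sample therefore dominates the measure $(18n)^{-1}\nu_1^{\otimes n}$. Let $c$ be a third of the distance between the two hazards. For any estimator, the two probabilities of an error larger than $c$ add up to at least $1/(18n)$. At least one of the two series diverges. ∎

*Proof of Corollary 1:* Theorems 1(ii) and 2(i) identify the constant as $A^*$. The definition of $A_0$ and $A_1$ gives the stated form with $\Lambda=\max(t_0^2,\,2^{-1/a_1}t_1^2)$. If $D\le1$, then $t_0^2=t_1^2=1+D$. If $D\ge1$, then $t_0^2=2$ and $t_1=(\sqrt2+\sqrt{1+D})/2$. The second term of the maximum increases with $D$ and equals $2$ at $D=D^*$. ∎
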